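# A golden-ratio threshold for sampled least-squares problems with affine stochastic uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the expected squared residual of an uncertain linear system with $n$ unknowns and any number of equations, when only $N$ samples of the data are available. The data are affine in independent random parameters of bounded kurtosis, the optimal solution is unique, and its cost is positive. We determine the worst-case ratio between the cost of the empirical minimizer and the optimal cost, in probability, as $n\to\infty$ and $n/N\to\gamma\in(0,1)$. With $\omega=1-\gamma$, this ratio is

$$\frac1\omega+\frac{(1-\omega-\omega^2)_+^2}{4\omega^2(1+\omega)} .$$

The first term is the classical value for one Gaussian equation, which no method can improve in the worst case. Empirical mean minimization is therefore asymptotically minimax exactly when there are at least $(3+\sqrt5)/2$ samples per unknown, the square of the golden ratio. Below this threshold, two equations suffice to make it suboptimal. We then show that reweighting the equations, through a max-det problem built from the samples alone, achieves the minimax ratio $1/\omega$ for every $\gamma$. Both upper bounds hold for finite $n$ and $N$, with a remainder of order $\sqrt n/N$ in probability, provided that $n/N$ stays away from one.

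*Keywords:* Least-squares; Stochastic uncertainty; Sample complexity; Minimax estimation; Determinant maximization

## 1. Introduction

In a least-squares (LS) problem with stochastic uncertainty, the data $A(\delta)\in\mathbb R^{m,n}$ and $y(\delta)\in\mathbb R^m$ depend on a random vector $\delta\in\mathbb R^\ell$, and one minimizes

$$\phi(x)\doteq E\|A(\delta)x-y(\delta)\|^2 .$$

We write $x^*$ for the minimizer and $\phi^*$ for the minimum. Calafiore and Dabbene [4] analyzed the approximate solution

$$\hat x_N\doteq\arg\min_x\frac1N\sum_{k=1}^N\|A_kx-y_k\|^2,$$

where the pairs $(A_k,y_k)$ are independent samples of the data. For general nonlinear uncertainty, they proved that $O(\varepsilon^{-2}(n\ln(1/\varepsilon)+\ln(1/\alpha)))$ samples give error at most $\varepsilon V$ with probability $1-\alpha$. Here $V$ bounds the variation of the residual over a ball assumed to contain $x^*$ and $\hat x_N$. They also singled out affine uncertainty, for which $\phi$ has a closed form if the model is known. They pointed out that $\hat x_N$ remains available when only the corrupted data are observed.

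We ask which affine uncertainty structure is the worst for $\hat x_N$, and whether minimizing the empirical mean makes the best use of the samples. We measure quality by the ratio $\phi(\hat x_N)/\phi^*$, which requires no a-priori ball.

For one equation with centered Gaussian data, this ratio has mean $1+n/(N-n-1)$; see [3,8] for this formula in the setting of sketching and [10] for its minimax interpretation. Bounds of order $n/N$ on the excess cost are known under moment conditions [10,13], and for dependent rows, both with martingale noise [16] and without it [20]. The bounds for dependent rows require $N$ to exceed a sufficiently large multiple of $n$ and do not identify the sharp constant. Exact limits for $N$ proportional to $n$ are available for specified linear regression models, with independent [6] or correlated [2,9] rows. To our knowledge, the worst case over systems of several, possibly conflicting, equations has not been determined.

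Since additional equations supply additional rows, one might expect a single equation to be the worst case. We prove that, for independent parameters of bounded kurtosis and $n\to\infty$, this is true if and only if the limit of $N/n$ is at least $(3+\sqrt5)/2\approx2.618$. We compute the worst case for every limit greater than one. As this limit approaches one, the worst ratio grows like $\frac14(1-n/N)^{-2}$ instead of $(1-n/N)^{-1}$. The cause is that sampling changes the effective weights of the equations. We show that this change can be undone using only the observed matrices.

Section 1.1 states the assumptions. Section 2 solves two Gaussian models, which supply the lower bounds. Section 3 proves the matching upper bound for $\hat x_N$ (Theorem 2), and Section 4 presents the minimax method (Theorem 3). Section 5 evaluates the formulas numerically, and Section 6 concludes.

### 1.1. Notation and assumptions

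The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean or spectral norm, the Frobenius norm and the nuclear norm, and $t_+=\max(t,0)$. Let $M\doteq[A\ \ y]$ and $H\doteq E[M^{\mathrm T}M]$.

**Assumption 1.** $H\succ0$ and, for every symmetric $X\in\mathbb R^{n+1,n+1}$,

$$E\|MXM^{\mathrm T}-E[MXM^{\mathrm T}]\|_F^2\le K\|H^{1/2}XH^{1/2}\|_F^2 . \tag{1}$$

The condition $H\succ0$ says that $x^*$ is unique and $\phi^*>0$. Our upper bounds use only Assumption 1, so they also cover the nonlinear models that satisfy it. For affine models, $K$ depends only on the kurtosis of the parameters.

**Lemma 1.** *Let $M=M_0+\sum_{i=1}^\ell\delta_iM_i$, where the $M_i$ are arbitrary and the $\delta_i$ are independent, with zero mean and $E\delta_i^4\le(K-1)(E\delta_i^2)^2<\infty$. Then (1) holds. In particular, $K=4$ is valid for all Gaussian affine models.*

**Proof.** Rescale so that $E\delta_i^2=1$, and set $\delta_0=1$ and $Z_{ij}=M_iXM_j^{\mathrm T}$. Then $H=\sum_{i\ge0}M_i^{\mathrm T}M_i$ and $\sum_{i,j}\|Z_{ij}\|_F^2=\operatorname{tr}(XHXH)$. The centered matrix in (1) equals

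$$\sum_{i\ge1}(\delta_i^2-1)Z_{ii}+\sum_{0\le i<j}\delta_i\delta_j(Z_{ij}+Z_{ji}).$$

Within each sum the terms are orthogonal in $L^2$. The two sums thus have mean squares at most $(K-2)\sum_i\|Z_{ii}\|_F^2$ and $2\sum_{i\ne j}\|Z_{ij}\|_F^2$. The triangle and Cauchy–Schwarz inequalities give (1). □

For $\gamma\in(0,1)$, define

$$\omega\doteq1-\gamma,\qquad h(s)\doteq s+\Big(\frac1\omega+\frac1{\omega^2}\Big)s(1-s),\qquad \Psi(\gamma)\doteq\max_{s\ge\omega}h(s).$$

The parabola $h$ satisfies $h(\omega)=1/\omega$ and peaks at $s^\circ=(1+\omega+\omega^2)/(2+2\omega)<1$. Hence

$$\Psi(\gamma)=\frac1\omega+\frac{(1-\omega-\omega^2)_+^2}{4\omega^2(1+\omega)} . \tag{2}$$

The function $\Psi$ is continuous and strictly increasing from $1$ to $\infty$. The second term in (2) is positive exactly when $\gamma>\gamma_0\doteq(3-\sqrt5)/2$.

Finally, $\mathcal A\in\mathbb R^{Nm,n}$ and $\mathcal Y\in\mathbb R^{Nm}$ denote the stacked samples. If $\mathcal A$ does not have full column rank, we count the LS solutions below as failures and assign them infinite cost.

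## 2. Closed form limits for two Gaussian models

In this section the $\delta_i$ are independent standard Gaussian variables. We use Hotelling's law [11, Chapter 3]: if $\Gamma\in\mathbb R^{N,d}$, with $d\le N$, and $g\in\mathbb R^N$ have independent standard Gaussian entries, then

$$\|\Gamma^\dagger g\|^2\sim\chi^2_d/\chi^2_{N-d+1}, \tag{3}$$

with independent numerator and denominator.

The first model has one equation:

$$A(\delta)=[\delta_1\ \cdots\ \delta_n],\qquad y(\delta)=A(\delta)x^*+\delta_{n+1}. \tag{4}$$

Here $\phi(x)=1+\|x-x^*\|^2$. By (3), $\phi(\hat x_N)/\phi^*\to1/\omega$ in probability when $n\to\infty$ and $n/N\to\gamma$. The following classical fact shows that no method does better uniformly in $x^*$; compare [10] for the version in expectation.

**Proposition 1.** *Let $N\ge n$, and let $\check x$ be any function of $N$ samples of (4), possibly randomized. For every $\varepsilon>0$,*

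$$\inf_{x^*}\Pr\{\phi(\check x)\le(1+\varepsilon)\phi^*\}\le\Pr\{\chi^2_n/\chi^2_{N-n+1}\le\varepsilon\}.$$

**Proof.** Give $x^*$ a centered Gaussian prior with covariance $\sigma^2I$. The posterior is Gaussian with covariance $\Sigma=(\mathcal A^{\mathrm T}\mathcal A+\sigma^{-2}I)^{-1}$. Among balls of a given radius, a Gaussian measure is largest on the one centered at its mean [1]. The prior average of the success probability is therefore at most $\Pr\{u^{\mathrm T}\Sigma u\le\varepsilon\}$, where $u\in\mathbb R^n$ is an independent standard Gaussian vector. Let $\sigma\to\infty$, and note that $u^{\mathrm T}(\mathcal A^{\mathrm T}\mathcal A)^{-1}u$ has the law (3) with $d=n$. □

The second model has two equations. Only the first is uncertain, and the right-hand side is deterministic:

$$A(\delta)=\begin{bmatrix}\delta_1&\cdots&\delta_{n-1}&\sqrt a\\0&\cdots&0&\sqrt b\end{bmatrix},\qquad y=\begin{bmatrix}\sqrt a\\0\end{bmatrix}. \tag{5}$$

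**Theorem 1.** *Let $n\to\infty$ and $n/N\to\gamma\in(0,1)$. Fix $t\in(0,1)$, and take $a=t/\omega$ and $b=1-t$ in (5). Then*

$$\phi(\hat x_N)/\phi^*\to h(\omega+t\gamma)\quad\text{in probability}.$$

*If $\gamma>\gamma_0$, the choice $t=(s^\circ-\omega)/\gamma$ gives the limit $\Psi(\gamma)>1/\omega$.*

**Proof.** Write $x=(w,\xi)$ with $\xi$ scalar. Then

$$\phi(x)=\|w\|^2+a(1-\xi)^2+b\xi^2,\qquad\phi^*=\frac{ab}{a+b}.$$

Let $\Gamma\in\mathbb R^{N,n-1}$ contain the sampled parameters, and let $\mathbf 1$ be the vector of ones. The empirical cost is $N^{-1}\|\Gamma w-\sqrt a(1-\xi)\mathbf 1\|^2+b\xi^2$, so

$$\hat w=\sqrt a\,(1-\hat\xi)\,\Gamma^\dagger\mathbf 1,\qquad\hat\xi=\frac{aq_N}{aq_N+b},\qquad q_N\doteq\frac1N\|(I-\Gamma\Gamma^\dagger)\mathbf 1\|^2 .$$

By rotational invariance, the laws of $q_N$ and $\|\Gamma^\dagger\mathbf 1\|$ do not change if $\mathbf 1$ is replaced by $\sqrt N g/\|g\|$, with $g$ an independent standard Gaussian vector. Since $\|(I-\Gamma\Gamma^\dagger)g\|^2\sim\chi^2_{N-n+1}$, we get $q_N\to\omega$. By (3), $\|\Gamma^\dagger\mathbf 1\|^2\to\gamma/\omega$. Thus $\hat\xi\to t$, and

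$$\frac{\phi(\hat x_N)}{\phi^*}\to\frac{a+b}{ab}\Big(\frac{a(1-t)^2}{\omega}+bt^2\Big)=(\omega+t\gamma)\Big(t+\frac{1-t}{\omega^2}\Big)=h(\omega+t\gamma).$$

For $\gamma>\gamma_0$ we have $s^\circ\in(\omega,1)$, which proves the last claim. □

The value $\Psi(\gamma)$ is thus attained by (4) when $\gamma\le\gamma_0$, and by (5) when $\gamma>\gamma_0$. We next show that no model satisfying Assumption 1 with bounded $K$ is asymptotically worse.

## 3. Leave-one-out approach to empirical mean minimization

In Sections 3 and 4 we set

$$\gamma=n/N\le\bar\gamma<1,\qquad\eta\doteq\sqrt n/N .$$

The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $K$ and $\bar\gamma$. We write $\xi=O_P(\eta)$ if $\Pr\{|\xi|>\tau\}\le C\eta/\tau$ for all $\tau\in(0,1]$. Since $1/N\le\eta$, events of probability $O(1/N)$ may be discarded in proving such a bound.

Replace $A$ by $A(E[A^{\mathrm T}A])^{-1/2}$ and $y$ by $(y-Ax^*)/\sqrt{\phi^*}$. This multiplies $M$ on the right by an invertible matrix, and so preserves (1). It also preserves the cost ratio of every weighted LS solution. In Lemmas 2 and 3, and in the proofs of Theorems 2 and 3, we therefore assume that

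$$H=I,\qquad\phi(x)=1+\|x\|^2,\qquad\phi^*=1 .$$

The map $\mathcal L(X)\doteq E[AXA^{\mathrm T}]$ then preserves positivity and trace. For deterministic symmetric $X$ and deterministic $v$, we have

$$\|\mathcal L(X)\|_F\le\|X\|_*,\qquad E\|AXA^{\mathrm T}-\mathcal L(X)\|_F^2\le K\|X\|_F^2, \tag{6}$$

$$E\|Mv\|^4\le(K+1)\|v\|^4,\qquad E(\operatorname{tr}AXA^{\mathrm T})^2\le(K+1)(\operatorname{tr}X)^2\quad\text{if }X\succeq0 . \tag{7}$$

The first bound in (6) follows by splitting $X$ into its positive and negative parts, and the second is a case of (1). The first bound in (7) follows from (1) with $X=vv^{\mathrm T}$. The second then follows by diagonalizing $X$ and applying Minkowski's inequality.

We first need the empirical Hessian to be safely invertible. The proof adapts the randomized barrier method of Srivastava and Vershynin [15], extended to matrix summands in [19]. It uses a shift of the type in Yaskov [18], and keeps the barrier away from the spectrum, an idea due to Chafaï and Tikhomirov [5].

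**Lemma 2.** *There is $c_0>0$, depending only on $K$ and $\bar\gamma$, such that*

$$\Pr\Big\{\lambda_{\min}\Big(\sum_{k=1}^{N-2}A_k^{\mathrm T}A_k\Big)<c_0N\Big\}\le Ce^{-cN}.$$

**Proof.** Choose $\theta>0$ with $\theta/(1+\theta)>\bar\gamma$. Then choose $\beta>0$ so small that

$$\mu\doteq\frac1{1+\theta+2(K+1)\beta}>\frac{\bar\gamma}\theta ,$$

and set $c_0=(\mu-\bar\gamma/\theta)/3$. For $W\succeq0$, write $R=(W-lI)^{-1}$ and define

$$F(W)\doteq\max\{\,l+\beta^{-2}(\theta-\operatorname{tr}R):\ l<\lambda_{\min}(W),\ \operatorname{tr}R\le\theta\,\}.$$

The feasible set is a closed left half-line, and the objective tends to $-\infty$ as $l\to-\infty$. The maximum is therefore attained, at a point where the derivative $1-\beta^{-2}\operatorname{tr}R^2$ is nonnegative. At that point $\|R\|_F\le\beta$. Note also that $F(0)\ge-n/\theta$ and $F(W)\le\lambda_{\min}(W)+\theta\beta^{-2}$.

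Fix $W$ and its maximizing $l$. For a new sample $A$, put

$$u=\|ARA^{\mathrm T}\|,\qquad v=\frac{\operatorname{tr}AR^2A^{\mathrm T}}{\operatorname{tr}R^2},\qquad\Delta=\frac v{1+u+\beta v}.$$

Let $R_+=(W+A^{\mathrm T}A-lI)^{-1}\preceq R$. The matrix inversion lemma gives

$$\operatorname{tr}R-\operatorname{tr}R_+\ge\frac v{1+u}\operatorname{tr}R^2 .$$

Since $\Delta\|R_+\|\le\beta\Delta<1$, the point $l+\Delta$ lies below the spectrum of $W+A^{\mathrm T}A$. Moving from $l$ to $l+\Delta$ raises the trace of its resolvent by at most

$$\frac{\Delta}{1-\beta\Delta}\operatorname{tr}R_+^2\le\frac v{1+u}\operatorname{tr}R^2 .$$

Hence $l+\Delta$ is feasible, and $F(W+A^{\mathrm T}A)\ge F(W)+\Delta$.

We have $Ev=1$ and $u\le\theta+\|ARA^{\mathrm T}-\mathcal L(R)\|_F$. By (6) and (7),

$$E\Delta^2\le Ev^2\le K+1,\qquad E[uv]\le\theta+(K+1)\beta.$$

The Cauchy–Schwarz inequality gives $1\le E\Delta\cdot E[v(1+u+\beta v)]$, so $E\Delta\ge\mu$. Set $t=2c_0/(K+1)$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain $Ee^{-t\Delta}\le e^{-t(\mu-c_0)}$. Adding the $N-2$ samples one at a time yields

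$$Ee^{-t\lambda_{\min}}\le\exp\{t[\theta\beta^{-2}+n/\theta-(N-2)(\mu-c_0)]\}\le Ce^{-2tc_0N}.$$

Markov's inequality completes the proof. □

For later use we allow weights on the equations. For $S\succ0$ of order $m$, define

$$W(S)\doteq\sum_kA_k^{\mathrm T}S^{-1}A_k,\qquad x(S)\doteq W(S)^{-1}\sum_kA_k^{\mathrm T}S^{-1}y_k,$$

$$P(S)\doteq\frac1N\sum_kS^{-1/2}A_kW(S)^{-1}A_k^{\mathrm T}S^{-1/2}.$$

Thus $\hat x_N=x(I)$, $P(S)\succeq0$ and $\operatorname{tr}P(S)=\gamma$.

Fix a deterministic $S$ with $\omega I\preceq S\preceq I$. Since $x(S)$ need not have finite moments, we work with the regularized quantities

$$G\doteq(I+W(S))^{-1},\qquad z\doteq G\sum_kA_k^{\mathrm T}S^{-1}y_k .$$

Let $G_k$ and $z_k$ be the same quantities with sample $k$ omitted, and set

$$\rho_k\doteq y_k-A_kz_k,\qquad D_k\doteq(S+A_kG_kA_k^{\mathrm T})^{-1},$$

$$\bar G\doteq EG_1,\qquad D\doteq(S+\mathcal L(\bar G))^{-1}.$$

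Both $D_k$ and $D$ have norm at most $1/\omega$. The recursive LS identities read

$$z-z_k=G_kA_k^{\mathrm T}D_k\rho_k,\qquad y_k-A_kz=SD_k\rho_k, \tag{8}$$

$$G_k-G=G_kA_k^{\mathrm T}D_kA_kG_k,\qquad GA_k^{\mathrm T}S^{-1}=G_kA_k^{\mathrm T}D_k,\qquad A_kGA_k^{\mathrm T}=S-SD_kS . \tag{9}$$

Replacing $D_k$ by a deterministic quantity is a standard step in high-dimensional regression; see for instance [7]. The next lemma does this with errors that do not depend on $m$ or $\ell$.

**Lemma 3.** *For deterministic $S$ with $\omega I\preceq S\preceq I$, the following hold.*

(a) *The quantities $E\|z_1\|^2$, $E\|\rho_1\|^4$ and $\|N\bar G\|$ are at most $C$.*

(b) $\|x(S)\|^2=E\|z_1\|^2+O_P(\eta)$.

(c) $E\|D_1-D\|_F^2\le C\eta^2$, *and* $\|I-P(S)-S^{1/2}DS^{1/2}\|_F=O_P(\eta)$.

(d) *We have*

$$\|E[A_1^{\mathrm T}D\rho_1]\|\le C\eta, \tag{10}$$

$$E[\rho_1^{\mathrm T}DSD\rho_1]=E[y_1^{\mathrm T}D\rho_1]+O(\eta), \tag{11}$$

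$$\|N\bar G\,E[A^{\mathrm T}DA]-I\|\le C\eta . \tag{12}$$

**Proof.** (a) Put

$$g_k=\|G_k\|\le1,\qquad Y=\frac1N\sum_{k\ge2}\|y_k\|^2,\qquad b=\frac1N\sum_{k\ge2}A_k^{\mathrm T}S^{-1}y_k .$$

Then $\|z_1\|\le Ng_1\|b\|$. Also $\|z_1\|^2\le Ng_1Y/\omega$, because $G_1(G_1^{-1}-I)G_1\preceq G_1$. By (7), $EY\le1$ and $\operatorname{Var}Y\le C/N$.

Since $E[A^{\mathrm T}y]=0$, we have $\|E[A^{\mathrm T}S^{-1}y]\|\le\|S^{-1}-I\|\le\gamma/\omega$. Applying (7) to each column of $M$ gives $E\|A^{\mathrm T}S^{-1}y\|^2\le Cn$. Hence $E\|b\|^2\le C\gamma$.

Let $\mathcal B$ be the event that $\lambda_{\min}(\sum_{k\ge2}A_k^{\mathrm T}A_k)<c_0N$. Outside $\mathcal B$ we have $Ng_1\le C$. Separating the cases $Y\le2$ and $Y>2$ then gives

$$\|z_1\|^2+\|z_1\|^4\le C\big(\|b\|^2+(Y-EY)^2\big).$$

For each $k\ge2$, the event $\mathcal B$ is contained in the corresponding event with sample $k$ also removed. That event is independent of $y_k$ and is covered by Lemma 2. Since $Y^2\le N^{-1}\sum_{k\ge2}\|y_k\|^4$, it follows that $E[(1+Y^2)\mathbf 1_{\mathcal B}]\le Ce^{-cN}$. Using $g_1\le1$ on $\mathcal B$, and $N^6e^{-cN}\le C\gamma$, we conclude that

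$$E(1+Ng_1)^4\le C,\qquad E\big[(1+Ng_1)^4(\|z_1\|^2+\|z_1\|^4)\big]\le C\gamma . \tag{13}$$

Together with (7), applied conditionally on $z_1$, this proves (a).

(b) We use the martingale argument behind the Efron–Stein inequality. Suppose that $Z-Z_k=U_k+V_k$ for each $k$, where $Z_k$ does not depend on sample $k$. If $E_k$ denotes conditioning on the first $k$ samples, then

$$Z-EZ=\sum_k(E_k-E_{k-1})U_k+\sum_k(E_k-E_{k-1})V_k . \tag{14}$$

The first sum has mean square at most $\sum_kE\|U_k\|_F^2$, and the second has mean norm at most $2\sum_kE\|V_k\|_F$.

Take $Z=\|z\|^2$ and $Z_k=\|z_k\|^2$, and write $e_k=D_k\rho_k$. By (8), we may choose

$$U_k=2(A_kG_kz_k)^{\mathrm T}e_k+e_k^{\mathrm T}\mathcal L(G_k^2)e_k,\qquad V_k=e_k^{\mathrm T}\big(A_kG_k^2A_k^{\mathrm T}-\mathcal L(G_k^2)\big)e_k .$$

Condition on the other samples, and use $\|e_k\|\le\|\rho_k\|/\omega$, (6), (7) and the Cauchy–Schwarz inequality. With (13), this gives

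$$EU_k^2\le C\,E\big[g_k^2\|z_k\|^2(1+\|z_k\|^2)+n^2g_k^4(1+\|z_k\|^2)^2\big]\le C\eta^2/N,$$

$$E|V_k|\le C\sqrt n\,E\big[g_k^2(1+\|z_k\|^2)\big]\le C\eta/N .$$

Hence $E|Z-EZ|\le C\eta$ and $|EZ-EZ_1|\le C\eta$. In particular, $E\|z\|^2\le C$. Outside $\mathcal B$ we have $x(S)=z+W(S)^{-1}z$, so $\|x(S)\|^2$ and $\|z\|^2$ differ by at most $C\|z\|^2/N$. Markov's inequality gives (b).

(c) By (6) and (9),

$$\|\mathcal L(G)-\mathcal L(G_k)\|_F\le\operatorname{tr}(G_k-G)\le\omega^{-1}\operatorname{tr}(A_kG_k^2A_k^{\mathrm T}).$$

By (7) and (13), the mean square of this quantity is at most $C\eta^4$. Apply (14) to $Z=\mathcal L(G)$ with $V_k=0$. This gives

$$E\|\mathcal L(G)-E\mathcal L(G)\|_F^2\le CN\eta^4\le C\eta^2,$$

and the triangle inequality gives the same bound for $\mathcal L(G_1)$. Moreover,

$$E\|A_1G_1A_1^{\mathrm T}-\mathcal L(G_1)\|_F^2\le KnEg_1^2\le C\eta^2 .$$

The first claim follows, since $\|D_1-D\|_F\le\omega^{-2}\|A_1G_1A_1^{\mathrm T}-\mathcal L(\bar G)\|_F$.

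By (9), replacing $W(S)^{-1}$ by $G$ in $P(S)$ gives the matrix $I-S^{1/2}(N^{-1}\sum_kD_k)S^{1/2}$. The difference between $P(S)$ and this matrix is positive semidefinite with trace $N^{-1}\operatorname{tr}G$, which is at most $C\eta^2$ outside $\mathcal B$. Since $E\|N^{-1}\sum_kD_k-D\|_F\le C\eta$, the second claim follows.

(d) The normal equations for $z$, together with (8) and (9), give

$$\sum_kA_k^{\mathrm T}D_k\rho_k=z,\qquad\sum_k(SD_k\rho_k-y_k)^{\mathrm T}D_k\rho_k=-\|z\|^2,\qquad\sum_kG_kA_k^{\mathrm T}D_kA_k=I-G .$$

Take expectations and use the symmetry among the samples. We find that

$$E[A_1^{\mathrm T}D_1\rho_1],\qquad E[(SD_1\rho_1-y_1)^{\mathrm T}D_1\rho_1],\qquad NE[G_1A_1^{\mathrm T}D_1A_1]-I$$

all have norm $O(1/N)$. For any unit vector $v$, the vectors $A_1v$, $NA_1G_1v$, $y_1$ and $\rho_1$ have fourth moments at most $C$. By (c) and Hölder's inequality with exponents $(4,2,4)$, replacing $D_1$ by $D$ therefore changes each of the three expressions by $O(\eta)$ in norm. Since $G_1$ and $A_1$ are independent, this proves (10)–(12). □

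We can now bound the cost of the empirical minimizer.

**Theorem 2.** *Let Assumption 1 hold, and let $n/N\le\bar\gamma<1$. For every $\tau\in(0,1]$,*

$$\Pr\Big\{\frac{\phi(\hat x_N)}{\phi^*}>\Psi\Big(\frac nN\Big)+\tau\Big\}\le\frac{C\sqrt n}{\tau N},$$

*where $C$ depends only on $K$ and $\bar\gamma$.*

**Proof.** Take $S=I$. By (9), $I-ED_1=E[A_1GA_1^{\mathrm T}]$. This matrix is positive semidefinite, with trace $N^{-1}E\operatorname{tr}(I-G)\le\gamma$. Lemma 3(c) and the definition of $D$ therefore give

$$0\prec D\preceq I,\qquad D\succeq(\omega-C\eta)I . \tag{15}$$

Let $\bar z=Ez_1$ and $\bar\rho=y_1-A_1\bar z$, and define

$$p=E\|\bar\rho\|^2=1+\|\bar z\|^2,\qquad v=E\|z_1-\bar z\|^2,$$

$$s=E[\bar\rho^{\mathrm T}D\bar\rho],\qquad q=E\|D\bar\rho\|^2 .$$

These numbers are at most $C$. By Lemma 3(b), $\phi(\hat x_N)=p+v+O_P(\eta)$, so it suffices to bound $p+v$.

We have $\rho_1=\bar\rho-A_1(z_1-\bar z)$, where $z_1-\bar z$ is centered and independent of the first sample. Thus (10) gives

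$$E[y_1^{\mathrm T}D\rho_1]=E[y_1^{\mathrm T}D\bar\rho]=s+\bar z^{\mathrm T}E[A_1^{\mathrm T}D\rho_1]=s+O(\eta). \tag{16}$$

For the same reason, and by (15),

$$E\|D\rho_1\|^2=q+E\|DA_1(z_1-\bar z)\|^2\ge q+\omega^2v-C\eta .$$

Substituting both relations in (11), we obtain

$$\omega^2v\le s-q+C\eta . \tag{17}$$

Next, (15) implies $\omega(I-D)\preceq D-D^2+C\eta I$, whence

$$\omega(p-s)\le s-q+C\eta . \tag{18}$$

Since $E\|y_1\|^2=1$, the Cauchy–Schwarz inequality and (16) give $q\ge s^2-C\eta$. Combining this with (17) and (18) yields

$$p+v\le s+\Big(\frac1\omega+\frac1{\omega^2}\Big)(s-s^2)+C\eta=h(s)+C\eta .$$

Finally, $s\ge\omega-C\eta$, by (15) and $1\le p\le C$. Since $h$ is $C$-Lipschitz on $[0,1]$, we conclude that $p+v\le\Psi(\gamma)+C\eta$. □

**Remark 1.** Relation (10) says that $\bar z$ nearly minimizes $E[(Ax-y)^{\mathrm T}D(Ax-y)]$, a reweighted version of $\phi$. In model (5), $D$ is close to $\operatorname{diag}(\omega,1)$. The $n-1$ variables in $w$ absorb a fraction $\gamma$ of the sampled cost of the first equation. The empirical minimizer then underestimates the cost of violating that equation, and it chooses $\xi$ accordingly.

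**Remark 2.** Some restriction on the distribution is necessary. Let $m=n=1$, and let $M$ equal $[1\ \ 0]$ with probability $1-p$ and $[p^{-1}\ \ p^{-1}]$ otherwise. With probability $(1-p)^N$, all samples are of the first kind. Then $\hat x_N=0$ and $\phi(\hat x_N)/\phi^*\ge1/p$, which is unbounded as $p\to0$ for fixed $N$.

## 4. Max-det reweighting approach

Remark 1 suggests choosing $S$ so that the effective weight $D$ becomes the identity. A related correction appears in Niu et al. [12]. They show that the inverse of a row-sampled Gram matrix is governed by self-consistent weights, and they remove its bias using the leverage scores of the full matrix. The matrix analogue of their correction is

$$S_0\doteq I-\frac1NE\big[A\,(E[A^{\mathrm T}A])^{-1}A^{\mathrm T}\big].$$

This matrix depends on the unknown distribution. Moreover, when $N$ is proportional to $n$, the inverse of the empirical Hessian is in general not a consistent estimate of the true inverse. The following procedure nevertheless recovers $S_0$.

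**Algorithm 1.** *Given $N>n$ samples with $\mathcal A$ of full column rank, compute*

$$\hat S\doteq\arg\max_{S\succ0}J(S),\qquad J(S)\doteq\ln\det S+\frac1N\ln\det W(S)-\operatorname{tr}S, \tag{19}$$

*and return the weighted LS solution $\tilde x_N\doteq x(\hat S)$.*

Let the columns of $Q$ be an orthonormal basis of the nullspace of $\mathcal A^{\mathrm T}$. For $V\succ0$, Jacobi's identity on complementary minors gives

$$\det(Q^{\mathrm T}VQ)=\frac{\det V\,\det(\mathcal A^{\mathrm T}V^{-1}\mathcal A)}{\det(\mathcal A^{\mathrm T}\mathcal A)},$$

a formula familiar from restricted maximum likelihood [14]. Hence, up to a constant,

$$J(S)=\frac1N\ln\det\big(Q^{\mathrm T}(I_N\otimes S)Q\big)-\operatorname{tr}S . \tag{20}$$

Thus (19) is a convex problem of max-det type [17]. It has no tuning parameter and does not involve the $y_k$.

**Lemma 4.** *The maximizer $\hat S$ exists, is unique, and satisfies $\omega I\preceq\hat S\preceq I$. For every $S$ with $\omega I\preceq S\preceq I$,*

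$$\|\hat S-S\|_F\le\omega^{-2}\|I-P(S)-S\|_F .$$

**Proof.** Let $U\in\mathbb R^{Nm,Nm-n}$ have orthonormal columns, and let $X$ be symmetric, with orthonormal eigenvectors $u_1,\dots,u_m$. Each subspace $\mathbb R^N\otimes u_j$ meets the range of $U$ in dimension at least $N-n$, and these intersections are mutually orthogonal. The spectrum of $U^{\mathrm T}(I_N\otimes X)U$ therefore contains $N-n$ copies of the spectrum of $X$.

In particular, $Q^{\mathrm T}(I_N\otimes S)Q$ has $\lambda_{\min}(S)$ as an eigenvalue, and all its eigenvalues are at most $\operatorname{tr}S$. By (20), $J(S)\to-\infty$ when $\lambda_{\min}(S)\to0$ or $\operatorname{tr}S\to\infty$. A maximizer thus exists.

Now take $U=(I_N\otimes S^{1/2})Q\,(Q^{\mathrm T}(I_N\otimes S)Q)^{-1/2}$. For symmetric $X$, differentiating (20) gives

$$-\nabla^2J(S)[X,X]=\frac1N\big\|U^{\mathrm T}(I_N\otimes S^{-1/2}XS^{-1/2})U\big\|_F^2\ge\omega\|S^{-1/2}XS^{-1/2}\|_F^2 .$$

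So $J$ is strictly concave, and it is $\omega$-strongly concave on $\{0\prec S\preceq I\}$. Differentiating (19) gives

$$\nabla J(S)=S^{-1/2}\big(I-P(S)-S\big)S^{-1/2}.$$

Hence $\hat S=I-P(\hat S)$. Since $P(\hat S)\succeq0$ has trace $\gamma$, we get $\omega I\preceq\hat S\preceq I$. Strong concavity now gives $\omega\|\hat S-S\|_F\le\|\nabla J(S)\|_F\le\omega^{-1}\|I-P(S)-S\|_F$. □

**Theorem 3.** *Let Assumption 1 hold, let $n/N\le\bar\gamma<1$, and set*

$$\nu\doteq\big\|E[A\,(E[A^{\mathrm T}A])^{-1}A^{\mathrm T}]\big\|\le n .$$

*For every $\tau\in(0,1]$, the output of Algorithm 1 satisfies*

$$\Pr\Big\{\frac{\phi(\tilde x_N)}{\phi^*}>\frac1{1-\nu/N}+\tau\Big\}\le\frac{C\sqrt n}{\tau N},$$

*where $C$ depends only on $K$ and $\bar\gamma$. In particular, the bound holds with $n$ in place of $\nu$.*

**Proof.** The normalization $H=I$ changes $J$ only by a constant, so it leaves $\hat S$ unchanged. We have $S_0=I-\mathcal L(I)/N$ and $\nu=\|\mathcal L(I)\|\le\operatorname{tr}\mathcal L(I)=n$. Thus

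$$\omega I\preceq(1-\nu/N)I\preceq S_0\preceq I,$$

and Lemma 3 applies with $S=S_0$.

We first show that $D$ is close to $I$. By definition,

$$D^{-1}-I=\frac1N\mathcal L(N\bar G-I).$$

By (6) and Lemma 3(a), $\|D^{-1}\|\le C$. The spectrum of $H_D\doteq E[A^{\mathrm T}DA]$ lies between the extreme eigenvalues of $D$. Consequently,

$$\|H_D^{-1}\|\le C,\qquad\|H_D^{-1}-I\|\le\|D^{-1}-I\| .$$

By (12), $\|N\bar G-H_D^{-1}\|\le C\eta$. Using (6) again, we obtain

$$\|D^{-1}-I\|_F\le\gamma\|N\bar G-I\|\le\gamma\|D^{-1}-I\|_F+C\eta .$$

Since $\gamma\le\bar\gamma<1$ and $\|D\|\le1/\omega$, it follows that

$$\|D-I\|_F\le C\eta . \tag{21}$$

Substituting (21) in (11) gives

$$E[\rho_1^{\mathrm T}S_0\rho_1]=E[y_1^{\mathrm T}\rho_1]+O(\eta)=1+O(\eta).$$

The left-hand side is at least $(1-\nu/N)(1+E\|z_1\|^2)$. By Lemma 3(b),

$$\phi(x(S_0))\le\frac1{1-\nu/N}+O_P(\eta). \tag{22}$$

It remains to pass from $S_0$ to $\hat S$. Lemma 3(c) and (21) give $\|I-P(S_0)-S_0\|_F=O_P(\eta)$. By Lemma 4, $\|\hat S-S_0\|_F=O_P(\eta)$. The normal equations give

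$$x(\hat S)-x(S_0)=W(\hat S)^{-1}\mathcal A^{\mathrm T}\big(I_N\otimes(\hat S^{-1}-S_0^{-1})\big)\big(\mathcal Y-\mathcal Ax(S_0)\big).$$

By Lemma 2 and Chebyshev's inequality, outside an event of probability $O(1/N)$ we have $\mathcal A^{\mathrm T}\mathcal A\succeq c_0NI$ and $\|\mathcal Y\|^2\le2N$. In that case, every $S$ with $\omega I\preceq S\preceq I$ satisfies

$$\|W(S)^{-1}\mathcal A^{\mathrm T}\|^2\le\frac1{c_0N},\qquad\|\mathcal Y-\mathcal Ax(S)\|^2\le\frac{2N}\omega,\qquad\|x(S)\|\le C .$$

The first bound uses $\mathcal A^{\mathrm T}\mathcal A\preceq W(S)$, the second compares the weighted cost of $x(S)$ with that of $x=0$, and the third follows from the first. Hence $|\phi(x(\hat S))-\phi(x(S_0))|\le C\|\hat S-S_0\|$. Together with (22), this proves the theorem. □

When $m=1$, the weight is a scalar and $\tilde x_N=\hat x_N$. Two equations are therefore necessary, as well as sufficient, for the second term in (2) to appear.

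These results determine the sample complexity to leading order. Fix $\varepsilon>0$, $\alpha\in(0,1)$ and $K\ge4$. For a given method, let $N^*(n)$ be the least integer with the following property: for all $N\ge N^*(n)$, and all models with $n$ unknowns satisfying Assumption 1, the method has cost at most $(1+\varepsilon)\phi^*$ with probability at least $1-\alpha$.

**Corollary 1.** *As $n\to\infty$, the following hold.*

(a) *Every method based only on the samples has $\liminf N^*(n)/n\ge1+1/\varepsilon$.*

(b) *Algorithm 1 has $N^*(n)/n\to1+1/\varepsilon$.*

(c) *Empirical mean minimization has $N^*(n)/n\to1/\Psi^{-1}(1+\varepsilon)$. This limit equals $1+1/\varepsilon$ if and only if $1+\varepsilon\le(1+\sqrt5)/2$.*

*The same statements hold if only Gaussian affine models are allowed.*

**Proof.** If $n/N\to\gamma\in(0,1)$ with $\gamma/(1-\gamma)>\varepsilon$, the bound in Proposition 1 tends to zero. This proves (a). Similarly, if $\Psi(\gamma)>1+\varepsilon$, then $\hat x_N$ fails with probability tending to one on model (4) or on the model of Theorem 1.

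Conversely, fix $\bar\gamma$ with $\Psi(\bar\gamma)<1+\varepsilon$. By Theorem 2, the failure probability of $\hat x_N$ is $O(n^{-1/2})$, uniformly over the models and over $N\ge n/\bar\gamma$. This proves the limit in (c). The same argument with Theorem 3 proves (b). Finally, $\Psi(\gamma_0)=(1+\sqrt5)/2$. □

## 5. Numerical examples

The table evaluates the limiting worst-case ratios from the formulas above. No simulation is involved.

| Samples per unknown $N/n$ | Empirical minimizer, $\Psi$ | Algorithm 1, $1/\omega$ |
|---|---|---|
| 11 | 1.10 | 1.10 |
| 3 | 1.50 | 1.50 |
| 2.618 | 1.62 | 1.62 |
| 2 | 2.04 | 2 |
| 1.5 | 3.52 | 3 |
| 1.25 | 8.01 | 5 |
| 1.1 | 33.5 | 11 |
| 1.01 | 2576 | 101 |

The gap is small just below the threshold and becomes large when samples are scarce. At $N/n=1.1$, for instance, the value $33.5$ is attained by model (5) with $a=1199/240$ and $b=131/240$. By Theorem 3, the ratio of Algorithm 1 on the same samples is asymptotically at most $11$.

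## 6. Conclusions

For affine uncertainty with independent parameters of bounded kurtosis, we have determined the limiting worst-case cost of empirical mean minimization when $n\to\infty$ and $n/N\to\gamma\in(0,1)$. The method is minimax exactly when there are at least $(3+\sqrt5)/2$ samples per unknown. With fewer samples, the worst case is a system of two equations, and one max-det problem supplies weights that restore minimax performance.

The remainder $\sqrt n/N$ matches the size of the fluctuations in (3). We have not evaluated the constant $C$, and our failure probabilities decay only polynomially. For small $n$ with very high confidence, and for nonlinear models outside Assumption 1, the additive guarantee of [4] remains complementary to these results.
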